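# The Approximation Order of Deep Coding Networks on the Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a deep coding network with $N$ anchors in total can approximate a smooth function. The data fill the probability simplex in $\mathbb R^d$, and codes are required to be unique, except that an anchor may be repeated and its copies share one coefficient equally. For a smooth strongly convex target, the best single-layer error has order $N^{-2/(d-1)}$. With $L\ge2$ layers, the best error has order $N^{-(L+1)\lfloor d/2\rfloor}$ for every $C^\infty$ target that is not a polynomial of degree at most $L$. For large $L$, networks without repeated anchors reach the same exponent in $L^2$ error, up to a loss exponentially small in $L$. The results concern best approximation with unrestricted linear weights and a tunable sparsity penalty.

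## 1 Introduction

Local coordinate coding (LCC) explains the success of sparse codes through function approximation: a smooth function is nearly linear in a sufficiently local code [13, 12]. Lin, Zhang, Zhu and Yu [4] developed this idea into the deep coding network. Each anchor receives its own codebook, and features are products of coefficients from successive layers. They showed that the second layer replaces a quadratic error term by a cubic one. With $N$ anchors and flat $m$-dimensional data, their bound improves $N^{-2/m}$ to $N^{-3/m}$. The multi-node expansions of Han [3] and Waldron [10] continue this pattern to $N^{-(L+1)/m}$ for $L$ layers.

These are upper bounds, and they rely on anchors lying close to the data. The coding problems actually solved in [4] contain no locality term. This raises a natural question: *how much approximation power does a layer add when its anchors are placed as well as possible?*

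We answer this question for $C^\infty$ targets on the probability simplex in $\mathbb R^d$, with codes that are unique up to repeated anchors. One layer cannot improve on the LCC rate for a strongly convex target. Two layers achieve $N^{-3\lfloor d/2\rfloor}$, and each further layer adds exactly $\lfloor d/2\rfloor$ to the exponent. Dimension therefore lowers the exponent of a flat code and raises that of a deep one. If repeated anchors are forbidden, the average gain per layer still tends to $\lfloor d/2\rfloor$.

The closest approximation result we know is due to Siegel and Xu [8]. They approximate Fourier modes by splines and show that $N$ ridge units $\max(0,\cdot)^L$ achieve $L^2$ error $N^{-(L+1)}\log N$ on very smooth targets, with an optimal exponent. We borrow their mode-by-mode approach. Our additional factor $\lfloor d/2\rfloor$ comes from polytope theory. McMullen's upper bound theorem [6] limits the number of supports of a sparse code, as Sepehri and Harris [7] observed for the lasso. The deformed products of Amenta and Ziegler [1] attain that order of complexity along a planar section, and long regularization paths are constructed in [2, 5]. Composing piecewise linear maps, and counting pieces for lower bounds, are familiar from ReLU networks [9, 11].

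A large number of pieces does not by itself give accuracy. The main new step is to control the values on the pieces: a bounded number of codebooks with $O(K)$ anchors can interpolate a sinusoid or a fixed polynomial at $K^{\lfloor d/2\rfloor}$ knots.

## 2 Coding Networks and Approximation Order

This section fixes the model and states the results. Throughout, $d\ge2$ and

$$m=d-1,\qquad q=\lfloor d/2\rfloor,\qquad s(x)=x_1+\cdots+x_d,\qquad \Omega=\{x\in\mathbb R^d:x\ge0,\ s(x)=1\}.$$

Constants $c,C>0$ may change from line to line and never depend on $N$. For anchors $V=[v_1,\dots,v_K]$, the two coding rules of [4] are

$$\min_\gamma\ \tfrac12\|x-V\gamma\|^2\quad\text{subject to }\gamma\ge0,\ \textstyle\sum_j\gamma_j=1,\tag{1}$$

$$\min_\gamma\ \tfrac12\|x-V\gamma\|^2+\lambda\textstyle\sum_j\gamma_j\quad\text{subject to }\gamma\ge0,\tag{2}$$

where $\lambda>0$ is tunable.

**Definition 2.1 (Codebook)** *A codebook is a finite list of anchors in the unit ball, together with rule (1) or (2). The problem on its distinct anchors must have a unique minimizer $\gamma(x)$ for every $x\in\Omega$. If an anchor is listed several times, its copies share its coefficient equally.*

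Equal sharing selects the minimizer of least Euclidean norm.

**Definition 2.2 (Deep Coding Network)** *An $L$-layer network is a tree of codebooks with at most $L$ levels. The root uses rule (1), and each listed anchor may own a child codebook using rule (2). The feature of an anchor is the product of the coefficients on its path from the root. An output is any linear combination of features. The size is the number of listed anchors, counting copies. The network is strict if no codebook repeats an anchor.*

For $L=2$ these are the features of [4], and the size is the length of the feature vector. Let $E_L(f,N)$ be the infimum of $\sup_\Omega|f-F|$ over outputs $F$ of $L$-layer networks of size at most $N$.

**Theorem 2.1 (Single-layer Approximation Order)** *If $f\in C^2(\Omega)$ is strongly convex, then*

$$cN^{-2/m}\le E_1(f,N)\le CN^{-2/m}.$$

*The lower bound also holds for a single codebook using rule (2).*

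To measure smoothness, write $x'=(x_1,\dots,x_m)$ and $\langle\omega\rangle=1+\|\omega\|$. Let $\|f\|_\sigma$ be the infimum of $\sum_\omega\langle\omega\rangle^\sigma(|a_\omega|+|b_\omega|)$ over all expansions

$$f(x)=\sum_{\omega\in\mathbb Z^m}\big(a_\omega\cos\omega^\top x'+b_\omega\sin\omega^\top x'\big),\qquad x\in\Omega.$$

A function in $C^\infty(\Omega)$ has a smooth periodic extension, so all of these norms are finite for it.

**Theorem 2.2 (Multi-layer Approximation Order)** *Let $L\ge2$, and allow repeated anchors.*

*(a) If $f\in C^{L+1}(\Omega)$ is not a polynomial of degree at most $L$, then every output $F$ of an $L$-layer network of size at most $N$ satisfies $\|f-F\|_{L^2(\Omega)}\ge cN^{-(L+1)q}$, where $c=c(f,d,L)$.*

*(b) Let $0<\rho\le(L+1)q$ and $\sigma>\rho(m+1/q)$. For each $N$ there is one $L$-layer network of size at most $N$ that approximates every $f$ with $\|f\|_\sigma<\infty$ uniformly within $C\|f\|_\sigma N^{-\rho}$.*

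*Consequently, for every $f\in C^\infty(\Omega)$ that is not a polynomial of degree at most $L$,*

$$cN^{-(L+1)\lfloor d/2\rfloor}\le E_L(f,N)\le CN^{-(L+1)\lfloor d/2\rfloor}.$$

The anchors in (a) may depend on $f$, while those in (b) do not. For such targets, choosing anchors with knowledge of the labels therefore gains at most a constant factor. Table 1 compares the exponents.

| Dimension $d$ | 4 | 16 | 128 |
|---|---|---|---|
| One layer, exact | 2/3 | 2/15 | 2/127 |
| Two layers, from the bound in [4] | 1 | 1/5 | 3/127 |
| Two layers, exact | 6 | 24 | 192 |

Table 1: The exponent $\rho$ in the error $N^{-\rho}$ for a $C^\infty$, strongly convex, non-quadratic target, with repeated anchors allowed.

The construction in (b) repeats anchors only at the root, where the copies keep many children active at once. In a strict network, uniqueness allows at most $d+1$ nonzero coefficients per codebook. The next result shows that depth nearly compensates for this restriction.

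**Theorem 2.3 (Strict Networks)** *Fix $d$. There are $L_0,C,c>0$ such that the following holds for $L\ge L_0$ and $\epsilon_L=Ce^{-cL}$. Every $f\in C^\infty(\Omega)$ can be approximated by strict $L$-layer networks of size at most $N$ with $L^2$ error $O(N^{-(L+1)q+\epsilon_L})$. It can also be approximated by such networks with uniform error $O(N^{-Lq+\epsilon_L})$.*

Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

## 3 Network Construction

One codebook can compose $q$ piecewise linear maps, using two dimensions for each. We use this to interpolate on a grid of spacing $h\approx K^{-q}$ with $O(K)$ anchors. Multiplication by the other $L-1$ layers then reduces the error from $h^2$ to $h^{L+1}$.

### 3.1 Composition Inside One Codebook

**Definition 3.1 (Limit Code)** *A continuous map $g:\Omega\to\mathbb R^K$ is a limit code of length $K$ if the following holds for every $\eta>0$. There are $K$ distinct anchors in the unit ball and constants $\kappa_j>0$ such that, for all sufficiently small $\lambda$, problem (2) has a unique minimizer satisfying $|\kappa_j\gamma_j-g_j|\le\eta$ on $\Omega$.*

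We may design networks with limit codes below the root. The finitely many path products are then uniform limits of rescaled features of actual networks with the same size and a common $\lambda$. The output weights absorb the rescaling.

**Lemma 3.1 (Linear Programs)** *Let $A\in\mathbb R^{n\times K}$, with $n\le d$, have nonzero columns $a_j$, none a positive multiple of another. Let $c\in\mathbb R^K$ be positive. Suppose that*

$$\min\{c^\top z:Az=b,\ z\ge0\}$$

*has a unique solution $z(b)$ for every $b\in\mathbb R^n$, continuous in $b$. Then $x\mapsto z(Bx)$ is a limit code for every $B\in\mathbb R^{n\times d}$.*

*Proof.* By continuity we may perturb $B$ to have full row rank. This plays the role of the stretching in [2]. Put $B^+=B^\top(BB^\top)^{-1}$ and $v_j=\theta B^+a_j/c_j$. These anchors are distinct, and they lie in the unit ball for small $\theta>0$.

In the variables $z_j=\theta\gamma_j/c_j$, the objective (2) equals, up to a term independent of $z$,

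$$\tfrac12\|B^+(Bx-Az)\|^2+(\lambda/\theta)\,c^\top z.$$

Strict convexity in $Az$ shows that all minimizers share one value $b=Az$. The minimizer is therefore $z(b)$ and is unique. Comparison with $z(Bx)$ gives

$$\|B^+(Bx-b)\|^2\le(2\lambda/\theta)\,c^\top z(Bx).$$

Hence $b\to Bx$ uniformly on $\Omega$ as $\lambda\to0$. ∎

Taking $A=[I,-I]$ and unit costs shows that the positive and negative parts of any $d$ linear forms $\ell_1,\dots,\ell_d$ make a limit code of length $2d$. Where the forms are nonnegative, we call it *the code $(\ell_1,\dots,\ell_d)$* and ignore its other coordinates.

A *fan map* on $\mathbb R^2$ is specified by finitely many rays from the origin, with consecutive angles less than $\pi$. It is linear on each closed sector between consecutive rays. The next lemma is a linear programming form of the deformed product idea of [1].

**Lemma 3.2 (Composition)** *Let $\Phi_1,\dots,\Phi_{q-1}:\mathbb R^2\to\mathbb R^2$ and $\Phi_q:\mathbb R^2\to\mathbb R$ be fan maps with $K$ rays in total. Let $B_1:\mathbb R^d\to\mathbb R^2$ be linear. Then $\Phi_q\circ\cdots\circ\Phi_1\circ B_1$ is, on $\Omega$, a linear combination of the coordinates of a limit code of length $K$.*

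*Proof.* Let the columns of $P_j$ be the unit vectors on the rays of $\Phi_j$, and let the columns of $O_j$ be their images. Let $\zeta_j(y)\ge0$ express $y$ using the two rays of a sector containing it. Then $\zeta_j$ is Lipschitz, $P_j\zeta_j(y)=y$, and $O_j\zeta_j(y)=\Phi_j(y)$.

We first show that, for some $\mu>0$ and all $z\ge0$,

$$\mathbf 1^\top z-\mathbf 1^\top\zeta_j(P_jz)\ge\mu\,\|z-\zeta_j(P_jz)\|_1.\tag{3}$$

Suppose $P_jz$ lies between consecutive columns $p_i,p_{i+1}$. Choose $u$ with $u^\top p_i=u^\top p_{i+1}=1$. Every other column lies on the unit circle outside this sector, so $u^\top p_k<1$. The left side of (3) equals $\sum_k(1-u^\top p_k)z_k$, and so controls all coordinates other than $i,i+1$. The remaining two coordinates of $z-\zeta_j(P_jz)$ depend linearly on the others, because this vector lies in the kernel of $P_j$. This proves (3).

For $b_1,\dots,b_q\in\mathbb R^2$, consider the program with $2q\le d$ rows

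$$\min\sum_{j=1}^q\epsilon^j\,\mathbf 1^\top z_j\quad\text{subject to }z_j\ge0,\quad P_jz_j-O_{j-1}z_{j-1}=b_j,$$

where $O_0z_0=0$. The recursion $z_j^*=\zeta_j(b_j+O_{j-1}z_{j-1}^*)$ gives a feasible point that is continuous in $b$.

For any feasible $z$, put $\Delta_j=\|z_j-\zeta_j(P_jz_j)\|_1$. Induction and the Lipschitz property give

$$\|\zeta_j(P_jz_j)-z_j^*\|_1\le M\sum_{i<j}\Delta_i,$$

with $M$ independent of $b$ and $\epsilon$. By (3), for $\epsilon\le1$ the cost of $z$ exceeds that of $z^*$ by at least

$$\sum_j\epsilon^j\Big(\mu\Delta_j-M\sum_{i<j}\Delta_i\Big)\ge(\mu-Mq\epsilon)\sum_j\epsilon^j\Delta_j.$$

For small $\epsilon>0$ this is positive unless every $\Delta_j$ vanishes, in which case $z=z^*$. Thus $z^*$ is the unique solution.

The first nonzero block of a constraint column identifies its stage and its ray, so Lemma 3.1 applies. At $b=(B_1x,0,\dots,0)$, the required composition is $O_qz_q^*$. ∎

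### 3.2 Interpolation on a Fine Grid

Let $I_h$ denote piecewise linear interpolation on the grid $\{0,h,\dots,1\}$.

**Lemma 3.3 (Fine Interpolation)** *Let $U$ be a $D$-dimensional translation-invariant space of real functions on $\mathbb R$. Let $t$ be a linear form with $t(\Omega)\subset[0,1]$, let $K\ge2$ be an integer, and put $h=1/(K^q-1)$. There are at most $(6D)^q$ limit codes, each of length at most $C_dK$, whose coordinates together span a space containing $(I_hu)\circ t$ for every $u\in U$.*

*Proof.* Write a grid index in base $K$ as $n=\sum_{j=0}^{q-1}n_jK^j$. The function $u(a_0+\cdots+a_{q-1})$ belongs to $U$ in each variable separately. It is therefore a combination of the $D^q$ products of basis functions. Hence $n\mapsto u(nh)$ lies in the span of $D^q$ fixed sequences of the form $\prod_jc_j(n_j)$.

Split each $c_j$ by sign and by residue modulo 3, and discard zero terms. This leaves at most $(6D)^q$ products in which every $c_j$ is nonnegative and supported on one residue class. We construct one code for each product. Define

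$$G_0(y)=\max(0,1-|y|),\qquad G_{j+1}(y)=\sum_{n=0}^{K-1}c_j(n)\,G_j(y-nK^j).$$

Then $G_q$ is the piecewise linear interpolant of the product sequence, and $G_j$ vanishes outside $(-1,K^j)$.

Put $\tilde G_j(y_0,y_1)=y_0G_j(y_1/y_0)$ for $y_0>0$, and $\tilde G_j=0$ otherwise. In particular, $\tilde G_1$ is a fan map with $O(K)$ rays. We claim that

$$\tilde G_{j+1}=\tilde G_j\circ\Psi_j\tag{4}$$

for a fan map $\Psi_j$ with $O(K)$ rays.

Let $w=K^j$. The intervals $[nw-w,nw+w]$ with $c_j(n)>0$ are disjoint, because their centers are at least $3w$ apart. For each of them set

$$\Psi_j(1,nw\pm w)=c_j(n)\,(1,\pm w).$$

Set $\Psi_j=0$ on one ray in each gap between these intervals, and on the rays through $(0,\pm1)$ and $(-1,0)$. Extend linearly on sectors.

On the sector over the $n$th interval, $\Psi_j(y_0,y_1)=c_j(n)(y_0,y_1-nwy_0)$, which gives (4). On any other sector, $\tilde G_{j+1}=0$ and $\Psi_j$ takes values on a ray through $(1,w)$ or $(1,-w)$, where $\tilde G_j=0$. This proves the claim.

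It follows that on $\Omega$

$$G_q(t(x)/h)=\tilde G_1\circ\Psi_1\circ\cdots\circ\Psi_{q-1}\big(s(x),\,t(x)/h\big).$$

Lemma 3.2 completes the proof. ∎

The next lemma is a special case of Han's expansion [3], with a proof included for completeness. For $J=2$ it produces the factor $0.5$ in the second-layer weights of [4].

**Lemma 3.4 (Order Raising)** *Let $g\in C^{J+1}[0,1]$. There are functions $u_0,\dots,u_{J-1}$ in the span of $\{a^kg^{(j)}(a):0\le k\le j<J\}$ such that*

$$\Big|g(t)-\sum_{i<J}t^i\,(I_hu_i)(t)\Big|\le h^{J+1}\max|g^{(J+1)}|,\qquad t\in[0,1].$$

*Proof.* Define the $u_i$ by collecting powers of $t$ in

$$\psi_t(a)=\frac1J\sum_{k=0}^{J-1}\sum_{j=0}^k\frac{g^{(j)}(a)}{j!}(t-a)^j=\sum_{i<J}t^iu_i(a).$$

Then $\psi_t(t)=g(t)$. Differentiating twice in $a$, with telescoping each time, gives

$$\psi_t''(a)=g^{(J+1)}(a)(t-a)^{J-1}/J!.$$

The error to be bounded is $|\psi_t(t)-(I_h\psi_t)(t)|$. It is at most $h^2/8$ times the maximum of $|\psi_t''|$ on the grid interval containing $t$, where $|t-a|\le h$. ∎

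### 3.3 Multi-layer Formulation

*Proof of Theorem 2.2(b).* Suppose we are given $M$ limit codes. At the root, list each unit vector $e_i$ exactly $M$ times, so that each copy has coefficient $x_i/M$. Below the $k$th copies of $e_1,\dots,e_d$, place $L-2$ full layers of the code $(x_1,\dots,x_d)$. Attach the $k$th given code at the end of each resulting path.

The path products now include, up to scale, every coordinate of every given code multiplied by every monomial of degree $L-1$. Since $s(x)=1$, these monomials span all polynomials of degree at most $L-1$ on $\Omega$. The size is at most $C$ times the total length of the given codes.

Fix $\omega$ and put $t(x)=\frac12\big(s(x)+\omega^\top x'/\langle\omega\rangle\big)$, which maps $\Omega$ into $[0,1]$. The two Fourier modes at $\omega$ are sinusoids in $t$ of frequency $\nu=2\langle\omega\rangle$. Apply Lemma 3.4 with $J=L$. The resulting $u_i$ lie in the translation-invariant space

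$$U=\operatorname{span}\{a^k\cos\nu a,\ a^k\sin\nu a:0\le k<L\}.$$

By Lemma 3.3 and $h\le2K^{-q}$, a budget of $CK$ anchors approximates both modes within $C(\langle\omega\rangle K^{-q})^{L+1}$. The zero output has error at most 1. Since $\rho/q\le L+1$, the better of these two errors is at most

$$C\langle\omega\rangle^{\rho/q}K^{-\rho}.$$

Put $\alpha=\sigma/\rho-1/q>m$. For a large integer $n$, choose $K_\omega=\lfloor n\langle\omega\rangle^{-\alpha}\rfloor$ and omit the modes with $K_\omega<2$. The total size is at most $Cn\sum_\omega\langle\omega\rangle^{-\alpha}\le Cn$.

Each retained mode has error at most $C\langle\omega\rangle^\sigma n^{-\rho}$. So does each omitted mode, because for it $1\le(2\langle\omega\rangle^\alpha/n)^\rho$. Only finitely many modes are retained, so these bounds persist when the limit codes are replaced by sufficiently accurate codebooks. Summing against the Fourier coefficients and taking $n$ proportional to $N$ proves the result. For bounded $N$ the zero output suffices. ∎

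### 3.4 Extension to Strict Networks

We first construct a local root. Take distinct points $p_j\in\Omega$ that affinely span $\{s=1\}$, with heights $H_j>0$. Call the heights *generic* if no affine function matches them on an affinely dependent subset. The lower faces of the convex hull of the points $(p_j,H_j)$ then triangulate $\operatorname{conv}\{p_j\}$. Let $\phi_j$ be the piecewise linear hat functions, with $\phi_j=0$ for unused points.

**Lemma 3.5 (Local First Layer)** *For generic heights and small $\eta>0$, the anchors $v_j=p_j-\eta H_j\mathbf 1$ form a codebook under rule (1). As $\eta\to0$, its coefficients converge to $\phi_j$ uniformly on $\operatorname{conv}\{p_j\}$.*

*Proof.* For small $\eta$ we have $\|v_j\|^2=\|p_j\|^2-2\eta H_j+d\eta^2H_j^2\le1$.

All minimizers at $x\in\Omega$ share the residual $r=x-V\gamma$, and $s(r)=\eta d\sum_j\gamma_jH_j>0$. Indices in the support maximize $v_j^\top r$, so they minimize $H_j-p_j^\top r/(\eta s(r))$. They therefore belong to one lower face.

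Thus $\gamma_j=\phi_j(\bar x)$, where $\bar x=\sum_j\gamma_jp_j$ is the orthogonal projection of $V\gamma$ onto $\{s=1\}$. This proves uniqueness. For $x\in\operatorname{conv}\{p_j\}$, we also have $\|x-\bar x\|\le\|r\|\le\eta\sqrt d\max_jH_j$. ∎

Apply the lemma to the points of $\Omega\cap n^{-1}\mathbb Z^d$, with generic heights $H_j=1+\|p_j\|^2+\xi_j$, where $0\le\xi_j\le n^{-2}$. Call the triangulation $\mathcal T_n$.

Its edges are short. For an edge $p_ip_j$, the vector $n(p_i+p_j)$ has an even number of odd coordinates. Rounding half of them each way gives grid points $p',p''\in\Omega$ with $p'+p''=p_i+p_j$ and $\|p'-p''\|^2\le d/n^2$. Since the edge is a lower face, $H_i+H_j\le H'+H''$. The parallelogram law yields $\|p_i-p_j\|^2\le(d+4)/n^2$.

Hence $\mathcal T_n$ has $O(n^m)$ vertices and simplices, all of diameter $O(1/n)$. Taylor's theorem gives $|f-\sum_jf(p_j)\phi_j|\le Cn^{-2}$. This is the LCC estimate of [13], and it proves the upper bound in Theorem 2.1.

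We next replace repeated anchors by branching, while keeping the multiplication that each layer performs.

**Lemma 3.6 (Polynomials Without Repetition)** *Let $J\ge2$ and $b=\lceil(J-1)/d\rceil$, and suppose $6^q(k+1)^{m+q}\le d^{\,b-1}$. Let $T\subset\Omega$ be an $m$-simplex with barycentric coordinates $\beta_1,\dots,\beta_d$. For every $K\ge2$ there are $d$ trees of limit codes, each with $J-1$ layers and size at most $CK$, with the following property. For every polynomial $Q$ of degree at most $k$, they have outputs $F_1,\dots,F_d$ such that*

$$\sup_T\Big|Q-\sum_i\beta_iF_i\Big|\le CK^{-(J+1)q}\sup_\Omega|Q|.$$

*Here $C$ depends only on $d,J,k$.*

*Proof.* Start the $i$th tree with $b-1$ full layers of the code $(\beta_i,\dots,\beta_i)$. Continue with $J-1-b$ full layers of $(\beta_1,\dots,\beta_d)$. Every monomial of degree $J-1$ in $\beta$ is divisible by some $\beta_i^b$. Counting the external factor $\beta_i$, it therefore occurs on $T$ as the product along at least $d^{\,b-1}$ paths.

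The $k$th powers of linear forms from any nonempty open set span the homogeneous polynomials of degree $k$. Thus the polynomials of degree at most $k$ on $\Omega$ have a basis of at most $(k+1)^m$ powers $t(x)^k$, with $t(\Omega)\subset[0,1]$. Apply Lemmas 3.4 and 3.3 to each, taking $U$ to be the univariate polynomials of degree at most $k$.

This uses at most $6^q(k+1)^{m+q}\le d^{\,b-1}$ limit codes. For each monomial, we can therefore attach each code to a different path carrying that monomial. The monomials span all polynomials of degree at most $J-1$, so the approximants of Lemma 3.4 have the form $\sum_i\beta_iF_i$ on $T$. These approximants, and their errors, do not depend on $T$. ∎

*Proof of Theorem 2.3.* Let $k$ be the largest nonnegative integer with $6^q(k+1)^{m+q}\le d^{(L-2)/d-1}$. It exists for large $L$ and grows exponentially in $L$. Lemma 3.6 applies with both $J=L-1$ and $J=L$.

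For the uniform bound, use the hats of $\mathcal T_n$ at the root. If $Q_j$ is the degree-$k$ Taylor polynomial of $f$ at $p_j$, then $|f-\sum_j\phi_jQ_j|\le Cn^{-k-1}$. Below each root anchor, place the code $(x_1,\dots,x_d)$ followed by the trees of Lemma 3.6 for $T=\Omega$ and $J=L-1$. Use them to approximate $Q_j$.

For the $L^2$ bound, the root also supplies the factors $\beta_i$. Shrink every $m$-simplex $T$ of $\mathcal T_n$ slightly about its barycenter. Give the vertices of the shrunken simplices the heights of the convex function $W=\sum_jH_j\phi_j$. The affine piece of $W$ on $T$ lies strictly below $W$ in the interior of every other $m$-simplex. Each shrunken simplex is therefore a lower face, even after a small generic perturbation of the heights.

Lemma 3.5 now gives roots with distinct anchors and coefficients in $[0,1]$. As the shrinkage and $\eta$ tend to zero, these coefficients converge in $L^2$ to $1_T\beta_{T,i}$, the barycentric coordinates of $T$ extended by zero. Below the anchors of $T$, attach the trees of Lemma 3.6 with $J=L$, approximating a degree-$k$ Taylor polynomial of $f$ on $T$. Their outputs are bounded and are fixed before taking this limit, so the extra $L^2$ error can be made arbitrarily small.

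Both constructions have size $O(n^mK)$ and error $O(n^{-k-1}+K^{-R})$, where $R=(J+1)q$. Balancing the two terms gives the exponent

$$\Big(\frac1R+\frac m{k+1}\Big)^{-1}\ge R-\frac{mR^2}{k+1}\ge R-Ce^{-cL}.$$

Limit codes use distinct anchors, so the resulting networks are strict. ∎

## 4 Lower Bounds

Copies of an anchor have proportional coefficients, so it suffices to study each code on its distinct anchors. A feasible $\gamma$ is optimal exactly when its residual $r=x-V\gamma$ satisfies

$$v_j^\top r\le\tau\ \text{ for all }j,\qquad v_j^\top r=\tau\ \text{ whenever }\gamma_j>0.\tag{5}$$

Here $\tau$ is some real number under rule (1), and $\tau=\lambda$ under rule (2). Let $\Omega_S$ be the set of $x\in\Omega$ whose code has support $S$.

We use the following consequence of McMullen's theorem [6]: a polytope in $\mathbb R^d$ with at most $K$ vertices has at most $C_dK^q$ faces. The count below follows the idea of [7].

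**Lemma 4.1 (Cells of a Code)** *Each $\Omega_S$ is convex, and the code is affine on it. For a codebook with $K$ anchors, at most $CK^q$ of these sets are nonempty.*

*Proof.* Convex combinations of triples $(x,\gamma,\tau)$ with the same support preserve (5). Uniqueness then gives the first statement.

Suppose $S\ne\emptyset$. Let $\mathcal F$ be the face of $\operatorname{conv}\{v_j\}$ whose relative interior contains $V\gamma/\mathbf 1^\top\gamma$. This point has a convex representation supported on exactly the anchors in $\mathcal F$. Rescaling it by $\mathbf 1^\top\gamma$ gives a feasible vector with the same objective value as $\gamma$. By uniqueness, $S$ is the set of anchors in $\mathcal F$. Thus faces determine supports. ∎

### 4.1 Multiple Layers

*Proof of Theorem 2.2(a).* Since $f$ is not a polynomial of degree at most $L$, there are a direction $e$ and a small $m$-dimensional box in $\Omega$, with one side parallel to $e$, on which $|\partial_e^{L+1}f|\ge c$.

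Consider a segment crossing the box in direction $e$. By Lemma 4.1, a codebook of size $K_i$ has at most $CK_i^q$ breakpoints on it. Every codebook encodes the same input $x$, so the whole network has at most $C\sum_iK_i^q\le CN^q$ breakpoints. Between them, $F$ is a polynomial of degree at most $L$.

On such an interval of length $\ell$, take finite differences of order $L+1$ with step $a=\ell/(L+2)$. They annihilate $F$ and have absolute value at least $ca^{L+1}$ on $f$. Apply Cauchy–Schwarz and integrate over starting points in the first subinterval of length $a$. This gives

$$\int|f-F|^2\ge c\,\ell^{2L+3}$$

on the interval.

The lengths have a fixed sum, and there are at most $CN^q$ of them. By convexity, the integral over the segment is at least $cN^{-2(L+1)q}$. Integration over the parallel segments finishes the proof. ∎

### 4.2 Single Layer

A single codebook may also have many cells. We show that, if it is accurate, almost all of the simplex lies near the few cells in which only one anchor is active.

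*Proof of the lower bound in Theorem 2.1.* Suppose $|f-F|\le\varepsilon$ on $\Omega$. Comparing a midpoint with its endpoints, strong convexity shows that any segment on which $F$ is affine has length at most $\delta=C\sqrt\varepsilon$. In particular, each $\Omega_S$ has diameter at most $\delta$.

Let $Z=\Omega\cap\operatorname{conv}\{v_j\}$ under rule (1), and $Z=\Omega_\emptyset$ under rule (2). In the first case, convex combinations of exact reconstructions are exact, so uniqueness makes the code affine on $Z$. In both cases $Z$ has diameter at most $\delta$.

Take $x\in\Omega\setminus Z$ at distance greater than $\delta$ from the relative boundary. Let its code, support and residual be $\gamma$, $S$ and $r$.

Call $(\hat\gamma,\hat r)$ a *compatible pair* if $\hat\gamma$ is feasible and supported in $S$, the vector $\hat r$ satisfies (5) with equality on all of $S$, and $\hat x=V\hat\gamma+\hat r$ has $s(\hat x)=1$. For such a pair, (5) is preserved along $[x,\hat x]$. Thus $F$ is affine on the part of this segment inside $\Omega$, and that part is too short to reach the boundary. Hence

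$$\hat x\in\Omega,\qquad\|x-\hat x\|\le\delta,\qquad\gamma(\hat x)=\hat\gamma.\tag{6}$$

*Rule (1).* Here $r\ne0$. If $s(r)=0$, the pairs $(\gamma,ar)$ with large $a$ contradict (6). Otherwise, since $\sum_j\gamma_j(1-s(v_j))=s(r)$, some $j\in S$ has $a=(1-s(v_j))/s(r)>0$. The pair $(e_j,ar)$ is compatible.

*Rule (2).* Here $y=V\gamma\ne0$, since $y^\top r=\lambda\mathbf 1^\top\gamma>0$. If $s(y)=0$, the pairs $(a\gamma,r)$ with large $a$ contradict (6). Otherwise, some $j\in S$ has $s(v_j)$ of the same sign as $s(y)$. The pair $\big((s(y)/s(v_j))e_j,\,r\big)$ is compatible.

In either case $x$ is within $\delta$ of some $\Omega_{\{j\}}$. The points farther than $\delta$ from the boundary are therefore covered by $N+1$ balls of radius $2\delta$. If $\delta$ is less than half the inradius of $\Omega$, comparing $m$-dimensional volumes gives $\delta\ge cN^{-1/m}$. Otherwise this inequality is immediate. Thus $\varepsilon\ge cN^{-2/m}$. ∎

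## 5 Conclusion

This paper determines the approximation order of deep coding networks on the simplex, when codes are unique up to repeated anchors. For smooth strongly convex targets, one layer has exponent $2/(d-1)$. For $C^\infty$ targets other than polynomials of degree at most $L$, networks with $L\ge2$ layers have exponent $(L+1)\lfloor d/2\rfloor$. The factor $\lfloor d/2\rfloor$ measures how finely one sparse code can divide a line. The factor $L+1$ is the order of approximation that products of codes achieve on each piece.

The constants depend on $d$ and $L$, and the construction uses nearly degenerate codebooks, a small $\lambda$ and large weights. We make no claim that layer-by-layer training finds such networks, and it would be interesting to know how much of the gain survives a bound on the weights. The exact exponent for strict networks also remains open. For large $L$, our bounds determine it within $\epsilon_L$ in $L^2$ error, and within $\lfloor d/2\rfloor+\epsilon_L$ in uniform error.
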